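# Sharp Conditions on the Variation of the Weights in the General Intermixed Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract** The general intermixed iteration treats a family of equilibrium problems and a family of variational inequalities through one convex combination of each. For nonincreasing viscosity parameters $\alpha_n$, we show that variation of the weights plays opposite roles in the two combinations.

In the first it is indispensable. For two monotone Lipschitz equations in Euclidean space, the iteration always finds a common solution if and only if the quadratic variation of the weights diverges over late intervals on which $\sum\alpha_n$ is bounded below. One linear example in $\mathbb R^3$ defeats all weights of bounded variation. Sufficient conditions are given for any finite family of monotone bifunctions in a Hilbert space.

In the second combination, small variation is an advantage. For inverse-strongly monotone operators with a common zero and weights of finite $p$-variation, it suffices that every operator collects total weight one within $O(\alpha_n^{-(p+1)/(2p+1)})$ steps. If $\inf n\alpha_n>0$, no bound of larger order suffices in $\ell^2$. For weights of bounded variation the critical exponent is $2/3$.

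**MSC:** 47H05; 47H09; 47J25; 90C33

**Keywords:** equilibrium problem; variational inequality problem; intermixed iteration; quadratic variation; strong convergence

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. A bifunction $F:C\times C\to\mathbb R$ and a mapping $B:C\to H$ define an *equilibrium problem* [1] and a *variational inequality problem*, with solution sets
$$EP(F)=\{x\in C:F(x,y)\ge0\ \ \forall y\in C\},\qquad VI(C,B)=\{x\in C:\langle Bx,y-x\rangle\ge0\ \ \forall y\in C\}.$$

In 2013, Suwannaut and Kangtunyakarn [2] proposed to solve several equilibrium problems at once through the single bifunction $\sum a_iF_i$. In 2015, Yao, Kang and Li [3] introduced the intermixed algorithm, in which each of two sequences supplies the viscosity term of the other. In 2020, Suwannaut [4] joined these ideas in the *general intermixed iteration*: $x_1,y_1\in C$ and
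$$
\begin{cases}
u_n\in C,\quad \sum_{i=1}^N a_n^iF_i(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\forall y\in C,\\[2pt]
v_n=P_C\big(y_n-\lambda\sum_{j=1}^{\bar N}b_n^jB_jy_n\big),\\[2pt]
x_{n+1}=(1-\beta_n)x_n+\beta_nP_C\big(\alpha_n\gamma f(y_n)+(I-\alpha_nA)u_n\big),\\[2pt]
y_{n+1}=(1-\beta_n)y_n+\beta_nP_C\big(\alpha_n\gamma g(x_n)+(I-\alpha_nA)v_n\big).
\end{cases}\tag{1.1}
$$
Here $a_n$ and $b_n$ are probability vectors. In [4], $a_n$ is constant, and the weights $b_n^j\in(0,1)$ are only required to have bounded variation. The aim is to reach $\bigcap EP(F_i)$ and $\bigcap VI(C,B_j)$.

Neither hypothesis is enough. Ha, Thanh, Hai, Manh and Dinh [5] disproved the identity $EP(\sum a_iF_i)=\bigcap EP(F_i)$, on which [2] and [4] rely. Also, an operator $B_j$ with summable weights need not affect the limit. This leaves the question behind the method: *which weights make a combination solve all of its members?*

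For cyclic use of finitely many mappings, strong convergence goes back to Bauschke [6]. Without a viscosity term, irregular controls and weights were studied by Aharoni and Censor [7], Tseng [8], Bauschke and Borwein [9] and Szwarc [10]. We know of no earlier sharp condition on the variation of the weights in (1.1). We prove two.

**The weights $a_n$ must move.** Let $N=2$, and consider monotone Lipschitz equations in Euclidean spaces. A common solution is always found if and only if, for each $\delta>0$,
$$\sum_{n\in J}(a^1_{n+1}-a^1_n)^2\to\infty\quad\text{as }\min J\to\infty\text{ through intervals with }\sum_{n\in J}\alpha_n\ge\delta$$
(Corollary 4.2). Thus the customary control condition of bounded variation excludes every sequence that works. For Lipschitz equations in any Hilbert space and any $N$, the method is repaired by a vanishing oscillation of the weights, with critical amplitude $n^{-1/2}$ when $\alpha_n=1/(n+1)$ (Example 4.3). For general bifunctions the weights must also approach every vertex of the simplex, and it suffices that they do so often enough.

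**The weights $b_n$ may be smaller when they move less.** Suppose that the $B_j$ have a common zero and that $\{b_n\}$ has finite $p$-variation. It then suffices that each operator collects weight one within $O(\alpha_n^{-s})$ steps after time $n$, where
$$s=\frac{p+1}{2p+1}$$
(Theorem 3.1). If $\inf n\alpha_n>0$, this bound cannot be multiplied by any factor tending to infinity, even if only weak convergence is required (Theorem 4.6). For the hypothesis $p=1$ of [4] and $\alpha_n=1/(n+1)$, the exact order is $n^{2/3}$.

**Remark 1.1.** Several ideas come from elsewhere. The quantity $\operatorname{ex}$ below is modelled on persistence of excitation [11], and our use of long blocks follows [8]. Theorem 4.1 rests on adiabatic transport of a kernel [12]. Step 4 of Theorem 3.1 is a Krylov–Bogolyubov averaging argument. Theorem 4.6 borrows the extension of prescribed orbits from Genel and Lindenstrauss [13], and nearly lossless quarter turns on separated scales from Hundal [14] and Kopecká and Paszkiewicz [15].

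## 2. Preliminaries

Each $F_i$ is assumed to satisfy the usual conditions:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** ([1, 16]). *Let $F$ satisfy (A1)–(A4) and let $r>0$. For each $x\in H$ there is a unique $u\in C$ with $rF(u,y)+\langle y-u,u-x\rangle\ge0$ for all $y\in C$. The mapping $x\mapsto u$ is firmly nonexpansive, and its fixed point set is the closed convex set $EP(F)$. Moreover, a point $z\in C$ lies in $EP(F)$ if $F(y,z)\le0$ for all $y\in C$.*

A mapping $B$ is *$\delta$-inverse-strongly monotone* if $\langle Bx-By,x-y\rangle\ge\delta\|Bx-By\|^2$. In that case
$$\|(I-\lambda B)x-(I-\lambda B)y\|^2\le\|x-y\|^2-\lambda(2\delta-\lambda)\|Bx-By\|^2.\tag{2.1}$$

**Lemma 2.2** (see [17]).

(i) *Let $B$ be inverse-strongly monotone on $C$, or monotone and continuous on $H$. If $z_n\rightharpoonup z$ and $Bz_n\to0$, then $Bz=0$.*

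(ii) *A $1$-inverse-strongly monotone mapping $B$ on a subset of $H$ extends to one on $H$.*

Part (ii) is the Kirszbraun–Valentine theorem applied to $I-2B$.

The following assumptions hold throughout.

- (S1) $\Omega_1:=\bigcap_iEP(F_i)\neq\emptyset$.
- (S2) $B_j:C\to H$ is $\delta_j$-inverse-strongly monotone, $0<\lambda<2\delta_j$, and $\Omega_2:=\bigcap_jB_j^{-1}(0)\ne\emptyset$.
- (S3) $f,g:C\to C$ are $\rho$-contractions, $A$ is bounded and linear with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$, and $0<\gamma\rho<\bar\gamma$.
- (S4) $\{\alpha_n\}\subset(0,1)$ is nonincreasing, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Also $0<\tau\le\beta_n\le1$ and $r_n\ge r_0>0$.

**Remark 2.3.** Under (S2) we have $\Omega_2=\bigcap_jVI(C,B_j)$. Indeed, if $x\in VI(C,B_j)$ and $z\in\Omega_2$, then $\delta_j\|B_jx\|^2\le\langle B_jx,x-z\rangle\le0$.

Conversely, a common solution is a common zero when $C=H$. For other $C$, replace $B_j$ by $\lambda^{-1}(I-P_C(I-\lambda B_j))$, whose zero set is $VI(C,B_j)$. Since $P_C(I-\lambda B_j)$ is averaged [17], the new family satisfies (S2) whenever the variational inequalities have a common solution.

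By an *interval* we mean a finite set $J$ of consecutive positive integers. Put $\alpha(J)=\sum_{n\in J}\alpha_n$, and use the same notation for other sequences.

**Definition 2.4.** The *quadratic variation* and the *excitation* of $\{a_n\}$ on $J$ are
$$Q(J)=\sum_{n\in J}(a_{n+1}^1-a_n^1)^2,\qquad \operatorname{ex}(J)=\frac1{|J|^2}\min_{\xi\in\mathbb R^N,\ \|\xi\|=1}\ \sum_{n\in J}\langle a_n,\xi\rangle^2 .$$
Let $\operatorname{ex}^*(J)$ be the largest sum of the excitations of disjoint subintervals of $J$. A function $\psi$ of intervals *diverges* if, for every $\delta>0$, $\psi(J)\to\infty$ as $\min J\to\infty$ subject to $\alpha(J)\ge\delta$.

**Definition 2.5.** An interval $J$ is *complete* if $\sum_{n\in J}b_n^j\ge1$ for every $j$. The *waiting time* $L_n$ is the least $L$ for which $[n,n+L)$ is complete, and is infinite if there is none. For $0<p<\infty$, the sequence $\{b_n\}$ has *finite $p$-variation* if
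$$\sup_{n_1<n_2<\cdots}\ \sum_k\|b_{n_{k+1}}-b_{n_k}\|_\infty^p<\infty .$$

We call $\{F_i\}$ a *family of Lipschitz equations* if $C=H$ and $F_i(x,y)=\langle G_ix,y-x\rangle$, where each $G_i$ is monotone and Lipschitz. Then $EP(F_i)=G_i^{-1}(0)$.

## 3. Strong Convergence Theorem

**Theorem 3.1.** *Assume (S1)–(S4) and one of the following conditions.*

- *(E1) $\mathbb N$ splits into consecutive intervals $J_k$ such that $|J_k|\,\alpha(J_k)\to0$ and $\max_{n\in J_k}a_n^i\to1$ for every $i$.*
- *(E2) $\{F_i\}$ is a family of Lipschitz equations, and $\mathbb N$ splits into consecutive intervals $J_k$ such that $\operatorname{ex}(J_k)/\alpha(J_k)\to\infty$.*
- *(E3) $\{F_i\}$ is a family of Lipschitz equations, $\dim H<\infty$, and $\operatorname{ex}^*$ diverges.*

*Assume also:*

- *(V) For some $p\in(0,\infty)$, $\{b_n\}$ has finite $p$-variation and $L_n=O(\alpha_n^{-s})$, where $s=(p+1)/(2p+1)$.*

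*Then the sequence $(x_n,y_n)$ in (1.1) converges strongly to the unique solution of*
$$\tilde x=P_{\Omega_1}(\tilde x-A\tilde x+\gamma f(\tilde y)),\qquad \tilde y=P_{\Omega_2}(\tilde y-A\tilde y+\gamma g(\tilde x)).\tag{3.1}$$

*Proof.* The mapping $(x,y)\mapsto(Ax-\gamma f(y),Ay-\gamma g(x))$ is Lipschitz and $(\bar\gamma-\gamma\rho)$-strongly monotone. Its variational inequality over $\Omega_1\times\Omega_2$ is (3.1), which therefore has a unique solution. With $w=\gamma f(\tilde y)-A\tilde x$ and $w'=\gamma g(\tilde x)-A\tilde y$, we have
$$\langle w,z-\tilde x\rangle\le0\quad(z\in\Omega_1),\qquad\langle w',z-\tilde y\rangle\le0\quad(z\in\Omega_2).\tag{3.2}$$
Split $\mathbb N$ into consecutive intervals $W_l$ with $1\le\alpha(W_l)<2$. The letter $K$ denotes constants that may change from line to line, and $t_+=\max\{t,0\}$.

**Step 1.** *The sequences are bounded.*

Fix $\gamma'\in(\gamma\rho,\bar\gamma)$ and put $c=\gamma'-\gamma\rho$. Since $\|I-\alpha A\|^2\le1-2\alpha\bar\gamma+\alpha^2\|A\|^2$, we have $\|I-\alpha_nA\|\le1-\gamma'\alpha_n$ for large $n$.

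Let $x_n'$ and $y_n'$ be the arguments of $P_C$ in the last two lines of (1.1), and put $S_n=\|(x_n-\tilde x,y_n-\tilde y)\|$. By Lemma 2.1,
$$\|x_n'-\tilde x-\alpha_nw\|\le(1-\gamma'\alpha_n)\|x_n-\tilde x\|+\alpha_n\gamma\rho\|y_n-\tilde y\|,$$
and (2.1) gives the symmetric estimate for $y_n'$. Hence, for large $n$,
$$\|(x_n'-\tilde x,\,y_n'-\tilde y)-\alpha_n(w,w')\|\le(1-c\alpha_n)S_n.\tag{3.3}$$
It follows that $S_{n+1}\le(1-c\alpha_n\beta_n)S_n+\alpha_n\beta_n\|(w,w')\|$, so all the sequences are bounded. Since $u_n,v_n\in C$, we also obtain
$$\|x_{n+1}-(1-\beta_n)x_n-\beta_nu_n\|+\|y_{n+1}-(1-\beta_n)y_n-\beta_nv_n\|\le K\alpha_n.\tag{3.4}$$

**Step 2.** *We show that*
$$\sum_{n\in W_l}\alpha_n\langle w,x_n-\tilde x\rangle_+\to0\quad\text{as }l\to\infty.\tag{3.5}$$

Put $d_n=\|x_n-u_n\|^2+\alpha_n$. Firm nonexpansiveness and (3.4) give
$$\|x_{n+1}-\tilde x\|^2\le\|x_n-\tilde x\|^2-\tau\|x_n-u_n\|^2+K\alpha_n$$
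and $\|x_{n+1}-x_n\|^2\le Kd_n$. Thus, for every interval $J$,
$$d(J)\le K(1+\alpha(J)),\qquad\|x_n-u_m\|^2\le K|J|\,d(J)\quad(m,n\in J).\tag{3.6}$$
Under (E1) or (E2) we have $\alpha(J_k)\to0$; for (E2), note that $\operatorname{ex}\le1$. So in these cases the sum of $d(J_k)$ over the $J_k$ that meet $W_l$ is bounded in $l$.

*Case (E1).* Fix $\varepsilon>0$. We claim that there is $\eta>0$ such that, for large $k$, the inequality $|J_k|d(J_k)<\eta$ forces $\langle w,x_n-\tilde x\rangle<\varepsilon$ throughout $J_k$.

Otherwise, along a subsequence, $|J_k|d(J_k)\to0$ and some points $x_n$ with $n\in J_k$ converge weakly to a point $z$ with $\langle w,z-\tilde x\rangle\ge\varepsilon$. Given $i$, choose $m\in J_k$ with $a_m^i\to1$. By (3.6), $u_m\rightharpoonup z$ and $u_m-x_m\to0$. For $y\in C$, (A2) gives
$$\sum_ha_m^hF_h(y,u_m)\le r_m^{-1}\langle y-u_m,u_m-x_m\rangle\to0 .$$
Each $F_h(y,\cdot)$ is weakly lower semicontinuous and bounded below on bounded sets, so $F_i(y,z)\le0$. By Lemma 2.1, $z\in\Omega_1$. This contradicts (3.2) and proves the claim.

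The remaining intervals satisfy $\alpha(J_k)\le\eta^{-1}|J_k|\alpha(J_k)\,d(J_k)=o(d(J_k))$, so their contribution to (3.5) tends to zero. The upper limit in (3.5) is therefore at most $2\varepsilon$.

*Case (E2).* Put $\varphi(x)=\sum_i\|G_ix\|^2$. We have $\sum_ia_m^iG_iu_m=(x_m-u_m)/r_m$. Apply the definition of $\operatorname{ex}$ coordinatewise in an orthonormal basis of $H$, and then use (3.6). For $n\in J$ this gives
$$\operatorname{ex}(J)\,\varphi(x_n)\le\frac1{|J|^2}\sum_{m\in J}\Big\|\sum_ia_m^iG_ix_n\Big\|^2\le K\,d(J).\tag{3.7}$$
Hence $\sum_{n\in J_k}\alpha_n\varphi(x_n)=o(d(J_k))$, and so $\sum_{n\in W_l}\alpha_n\varphi(x_n)\to0$. By Lemma 2.2(i) and (3.2), for each $\varepsilon>0$ there is $\eta>0$ such that $\varphi(x_n)<\eta$ implies $\langle w,x_n-\tilde x\rangle<\varepsilon$. This proves (3.5).

*Case (E3).* By (3.7), $\operatorname{ex}^*(J)\min_{m\in J}\varphi(x_m)\le Kd(J)$. Fix $\delta>0$. For large $n$, choose an interval $J$ ending at $n$ with $\delta\le\alpha(J)\le2\delta$. Then $\min_{m\in J}\varphi(x_m)\to0$, and by compactness $\min_{m\in J}\operatorname{dist}(x_m,\Omega_1)\to0$.

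By (3.4), the distance to $\Omega_1$ increases by at most $K\alpha_m$ at step $m$. So $\limsup_n\operatorname{dist}(x_n,\Omega_1)\le2K\delta$ for every $\delta$, and (3.5) follows from (3.2).

**Step 3.** *A monotonicity property of weak limits of $\{y_n\}$.*

In this step and the next we take $\tilde y$ as the origin. Put $q_n^j=\|B_jy_n\|$ and
$$E_n=\alpha_n+\sum_jb_n^j(q_n^j)^2+\big|\|y_{n+1}\|^2-\|y_n\|^2\big|,\qquad\theta(J)=\max_{m,n\in J}\|b_m-b_n\|_\infty .$$
By (2.1) and (3.4), there is $c'>0$ with $\|y_{n+1}\|^2\le\|y_n\|^2-c'\sum_jb_n^j(q_n^j)^2+K\alpha_n$. Therefore
$$E(J)\le K(1+\alpha(J)).\tag{3.8}$$
Since $v_n=P_C\sum_jb_n^j(I-\lambda B_j)y_n$, every $z\in C$ satisfies
$$\|y_{n+1}-z\|\le\|y_n-z\|+K\alpha_n+\lambda\sum_{j:\,B_jz\ne0}b_n^jq_n^j.\tag{3.9}$$

*Claim.* Suppose that, along a sequence of intervals $J=[\sigma,\sigma')$,
$$E(J)\to0,\qquad\theta(J)\,|J|\,E(J)\to0,\tag{3.10}$$
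and that $y_\sigma\rightharpoonup z$ and $y_{\sigma'}\rightharpoonup z'$. Then
$$\|z'\|^2-\|z\|^2\ge\frac{\|z'-z\|^2}{\bar N+1}.\tag{3.11}$$

To prove it, let $h^j=\min_{n\in J}b_n^j$. After passing to a subsequence and relabelling, $h^1\ge\dots\ge h^{\bar N}$. Since $(b_n^j-h^j)^2\le\theta(J)b_n^j$, the Cauchy–Schwarz inequality gives
$$\sum_{n\in J}\sum_j(b_n^j-h^j)q_n^j\le\big(\bar N\,\theta(J)|J|E(J)\big)^{1/2}\to0.\tag{3.12}$$

Put $\sigma_0=\sigma$ and $\sigma_{\bar N+1}=\sigma'$. For $1\le i\le\bar N$, let $\sigma_i$ be the first $n\in J$ with $q_n^j\le E(J)^{1/4}$ for all $j\le i$, and let $\sigma_i=\sigma'$ if there is none. These times are nondecreasing in $i$. For $\sigma\le n<\sigma_i$ we have $E_n\ge h^iE(J)^{1/2}$, so
$$h^i(\sigma_i-\sigma)\le E(J)^{1/2}\to0.\tag{3.13}$$

Pass to a subsequence such that $y_{\sigma_i}\rightharpoonup z_i$ for all $i$. We show that
$$\langle z_i-z_{i-1},z_{i-1}\rangle\ge0\qquad(1\le i\le\bar N+1).\tag{3.14}$$
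If $\sigma_{i-1}=\sigma'$ infinitely often, then $z_i=z_{i-1}$. Otherwise Lemma 2.2(i) gives $B_jz_{i-1}=0$ for $j<i$. Sum (3.9) over $[\sigma_{i-1},\sigma_i)$ with $z=z_{i-1}$. Only indices $j\ge i$ occur, so (3.12) and (3.13) give
$$\|y_{\sigma_i}-z_{i-1}\|\le\|y_{\sigma_{i-1}}-z_{i-1}\|+o(1).$$
The squared norms of $y_{\sigma_i}$ and $y_{\sigma_{i-1}}$ differ by at most $E(J)$. Squaring and taking limits therefore yields (3.14).

Now (3.14) says that $\|z_i\|^2-\|z_{i-1}\|^2\ge\|z_i-z_{i-1}\|^2$. Summing over $i$ and using the Cauchy–Schwarz inequality proves (3.11).

**Step 4.** *We show that*
$$\sum_{n\in W_l}\alpha_n\langle w',y_n-\tilde y\rangle_+\to0\quad\text{as }l\to\infty.\tag{3.15}$$

Choose $K_0\ge1$ with $L_n\le K_0\alpha_n^{-s}$ for all $n$. Define
$$n_1=1,\qquad n_{k+1}=n_k+\lceil K_0\alpha_{n_k}^{-s}\rceil,\qquad I_k=[n_k,n_{k+1}),\qquad\mu_k=\alpha_{n_k}^{1-s}.$$
Each $I_k$ is complete, and $\mu_k\downarrow0$. Since $s/(1-s)=1+1/p$, we have
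$$|I_k|\le K\mu_k^{-1-1/p},\qquad\alpha(I_k)\le K\mu_k,\qquad\mu_k\le K\big(\alpha(I_k)+\mu_k-\mu_{k+1}\big).\tag{3.16}$$
For the last estimate, note that $\alpha(I_k)\ge\mu_k/2$ if $\alpha_{n_{k+1}}\ge\alpha_{n_k}/2$, and that $\mu_{k+1}\le2^{s-1}\mu_k$ otherwise.

Let $\mathcal K_l$ be the set of $k$ for which $I_k$ meets $W_l$. By (3.8) and (3.16), the sums of $E(I_k)$ and of $\mu_k$ over $\mathcal K_l$ are bounded in $l$. Finite $p$-variation provides positive numbers $t_l\to0$ with $\sum_{k\in\mathcal K_l}\theta(I_k)^p\le t_l$. Choose $M_l\to\infty$ so slowly that $M_l\max_{k\in\mathcal K_l}\mu_k\to0$ and $M_l^{p+1}t_l\to0$. Call $k\in\mathcal K_l$ *good* if
$$E(I_k)\le M_l\mu_k\quad\text{and}\quad\theta(I_k)^p\le M_lt_l\mu_k .$$
The sum of $\mu_k$ over the other $k\in\mathcal K_l$ is at most $K/M_l$. By (3.16), every sequence of good intervals with $l\to\infty$ satisfies (3.10).

The weak closure $Y$ of $\{y_n\}$ is compact and metrizable in the weak topology. Let $\zeta_k$ be a point $y_n$, $n\in I_k$, that maximizes $\langle w',y_n\rangle$. Let $\pi_l$ be the measure on $Y^3$ that places mass $\mu_k$ at $(y_{n_k},y_{n_{k+1}},\zeta_k)$ for each $k\in\mathcal K_l$. The sum in (3.15) is at most
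$$K\int\langle w',z''\rangle_+\,d\pi_l(z,z',z'').$$
The measures $\pi_l$ have bounded mass. By (3.2), it suffices to show that $z''\in\Omega_2$ almost everywhere for each of their weak* cluster points $\pi$.

Every point $(z,z',z'')$ in the support of $\pi$ is a limit of triples belonging to good intervals with $l\to\infty$. So $\|z'\|\ge\|z\|$ by (3.11). Suppose that equality holds. Choose an index $n$ in each of these intervals, and let $\hat z$ be a weak cluster point of the corresponding $y_n$. Applying (3.11) before and after $n$ gives
$$\|z\|^2+\frac{\|\hat z-z\|^2}{\bar N+1}\le\|\hat z\|^2\le\|z'\|^2,$$
so $\hat z=z$. In particular $z''=z$. By completeness, for each $j$ we can choose $n\in I_k$ with $(q_n^j)^2\le E(I_k)$. Lemma 2.2(i) then gives $B_jz=0$. Thus equality implies $z''\in\Omega_2$.

It remains to see that equality holds almost everywhere. For continuous $\psi$ on $Y$, summation by parts and the monotonicity of $\mu_k$ give
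$$\Big|\sum_{k\in\mathcal K_l}\mu_k\big(\psi(y_{n_{k+1}})-\psi(y_{n_k})\big)\Big|\le2\|\psi\|_\infty\max_{k\in\mathcal K_l}\mu_k\to0 .$$
So the first two marginals of $\pi$ coincide. The norm is bounded and lower semicontinuous on $Y$, hence Borel, and therefore $\int(\|z'\|-\|z\|)\,d\pi=0$. The integrand is nonnegative on the support, so it vanishes almost everywhere. This proves (3.15).

**Step 5.** *The sequences converge strongly.*

From (3.3) and the inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ we get, for large $n$,
$$S_{n+1}^2\le(1-c\tau\alpha_n)S_n^2+\varepsilon_n,\qquad\varepsilon_n=2\alpha_n\big(\langle w,x_n'-\tilde x\rangle_++\langle w',y_n'-\tilde y\rangle_+\big).$$
Moreover $\|x_n'-x_n\|^2\le Kd_n$, $\|y_n'-y_n\|^2\le KE_n$ and $\sum_{n\in W_l}\alpha_n^2\to0$. Together with (3.5), (3.6), (3.8), (3.15) and the Cauchy–Schwarz inequality, this gives $\varepsilon(W_l)\to0$.

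If $m_l=\min W_l$, then $S_{m_{l+1}}^2\le e^{-c\tau}S_{m_l}^2+\varepsilon(W_l)$, so $S_{m_l}\to0$. Finally, $S_n^2\le S_{m_l}^2+\varepsilon(W_l)$ for $n\in W_l$. Hence $S_n\to0$. ∎

## 4. Examples and Sharpness

In the counterexamples we take $A=I$, $\gamma=1$ and $f\equiv g\equiv u$ for a unit vector $u$. The two sequences then evolve separately.

### 4.1. The combination of equilibrium problems

**Theorem 4.1.** *Let $N\ge2$, $C=H=\mathbb R^3$ and $u=(1,0,0)$. Consider the family of Lipschitz equations given by the cross products*
$$G_1x=(1,1,0)\times x,\qquad G_ix=(1,0,0)\times x\quad(i\ge2),$$
*for which $\Omega_1=\{0\}$. If (S4) holds and $x_n\to0$, then $Q$ diverges. In particular, $x_n\not\to0$ if $\{a_n\}$ has bounded variation, or if $\|a_{n+1}-a_n\|=O(\sqrt{\alpha_n})$.*

*Proof.* The $n$th combination is $x\mapsto(1,a_n^1,0)\times x$. Let $e_n$ be the unit vector in the direction of $(1,a_n^1,0)$, and put $h_n=\|e_{n+1}-e_n\|\le|a_{n+1}^1-a_n^1|$. The $n$th resolvent fixes $e_n$ and maps $e_n^\perp$ into itself with norm at most $(1+r_0^2)^{-1/2}$.

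Put $\xi_n=\langle x_n,e_n\rangle$ and $z_n=\operatorname{dist}(x_n,\mathbb Re_n)$. With $\kappa=1-\tau+\tau(1+r_0^2)^{-1/2}<1$, we obtain
$$z_{n+1}\le\kappa z_n+\alpha_n+h_n\|x_{n+1}\|.\tag{4.1}$$
Since $\langle u,e_n\rangle\ge2^{-1/2}$ and $\langle e_{n+1},e_{n+1}-e_n\rangle=h_n^2/2$, we also have
$$
\begin{aligned}
\xi_{n+1}-\xi_n&=\alpha_n\beta_n(\langle u,e_n\rangle-\xi_n)+\langle x_{n+1},e_{n+1}-e_n\rangle\\
&\ge\alpha_n\beta_n(2^{-1/2}-\xi_n)-\tfrac12h_n^2\|x_{n+1}\|-h_nz_{n+1}.
\end{aligned}\tag{4.2}
$$

Suppose that $x_n\to0$ but $Q$ does not diverge. Then there are $\delta>0$ and intervals $J$ with $\min J\to\infty$, $\delta\le\alpha(J)\le\delta+1$ and $Q(J)$ bounded. Taking $\ell^2$ norms over $J$ in (4.1) gives
$$(1-\kappa)\Big(\sum_{n\in J}z_{n+1}^2\Big)^{1/2}\le z_{\min J}+\Big(\sum_{n\in J}\alpha_n^2\Big)^{1/2}+Q(J)^{1/2}\max_{n\in J}\|x_{n+1}\|\to0 .$$
Now sum (4.2) over $J$. The left side tends to $0$, while the right side is at least $\tau\delta/\sqrt2-o(1)$. This is a contradiction. ∎

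**Corollary 4.2.** *Let $N=2$, and fix $\{a_n\}$ and parameters satisfying (S4). The following are equivalent.*

(i) *For every pair of Lipschitz equations in a Euclidean space, and all remaining data satisfying (S1)–(S3) and (V), $\{x_n\}$ converges to a point of $\Omega_1$.*

(ii) *In the example of Theorem 4.1, $x_n\to0$.*

(iii) *$Q$ diverges.*

*If $(a^1_{n+1}-a^1_n)^2/\alpha_n\to\infty$, then (i) holds in every Hilbert space, with strong convergence.*

*Proof.* Clearly (i) implies (ii), and Theorem 4.1 shows that (ii) implies (iii).

The matrix with rows $a_n,a_{n+1}$ has determinant $a_n^1-a_{n+1}^1$ and norm at most $\sqrt2$. Hence $\operatorname{ex}(\{n,n+1\})\ge(a_{n+1}^1-a_n^1)^2/8$. Using either the even or the odd $n$, we get $\operatorname{ex}^*(J)\ge(Q(J)-1)/16$. So (iii) implies (E3), and hence (i). The final hypothesis implies (E2) for the partition into pairs. ∎

**Example 4.3.** Let $N\ge2$, $\alpha_n=1/(n+1)$ and $\epsilon_n=(n+1)^{-\sigma}$ with $\sigma>0$. Fix a probability vector $a$, let $\mathbf e_n$ run cyclically through the vertices of the simplex, and put
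$$a_n=(1-\epsilon_n)a+\epsilon_n\mathbf e_n .$$
Under (S1)–(S4) and (V), *these weights solve every family of Lipschitz equations in every Hilbert space if and only if $\sigma<1/2$.*

For $\sigma\ge1/2$, apply Theorem 4.1. For $\sigma<1/2$, let $|J|=N$, let $\xi$ be a unit vector, and put $\eta=\max_{n\in J}|\langle a_n,\xi\rangle|$. The point $a$ is a convex combination of the $a_n$, $n\in J$, with coefficients proportional to $\langle a,\mathbf e_n\rangle/\epsilon_n$. So $|\langle a,\xi\rangle|\le\eta$, and then $\epsilon_n|\langle\mathbf e_n,\xi\rangle|\le2\eta$ for $n\in J$. Thus $\operatorname{ex}(J)\ge\min_{n\in J}\epsilon_n^2/(4N^3)$, and (E2) holds.

**Remark 4.4.** Neither requirement in (E1) can be omitted.

(1) Take $F(x,y)=x_1y_2-x_2y_1$ on $[0,\infty)^2$, as in [5]. Put $F_1=-\eta F$ and $F_i=F$ for $i\ge2$, so that $\Omega_1=\{0\}$. If $\limsup a_n^1<1$ and $\eta>0$ is small, every late combination is a positive multiple of $F$. Its resolvent fixes $u=(1,0)$, and so $x_n\to u\notin\Omega_1$.

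(2) Let $\alpha_n=1/(n+1)$ and $J_k=[k^2,(k+1)^2)$. On each $J_k$, let $a_n$ travel once at constant speed around a closed polygon through all the vertices. Then $|J_k|\alpha(J_k)$ is bounded, yet convergence fails by Theorem 4.1.

### 4.2. The combination of variational inequality problems

Call a polygonal path with coloured edges *ascending* if consecutive edges have different colours and
$$\langle z'-z,y\rangle\ge0\tag{4.3}$$
for every edge from $z$ to $z'$ and every point $y$ on an edge of the same colour. Taking $y=z$ shows that the norm is nondecreasing along such a path.

**Lemma 4.5.** *Let $v\ne0$, let $V\perp v$ be an infinite-dimensional subspace, and let $\varepsilon>0$. There is a finite ascending path with three colours in $\mathbb Rv\oplus V$ from $v$ to a point $v'\in V$ with $\|v'\|\le(1+\varepsilon)\|v\|$.*

*Proof.* We may assume that $\|v\|=1$. Take $k\ge2$ and orthonormal vectors $e',e'',e_0,\dots,e_k\in V$. Put
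$$h=\frac{\pi}{2k},\qquad c_j=\cos(jh)\,v+\sin(jh)\,e',\qquad\Delta_j=c_j-c_{j-1}.$$
For $c\in[c_{l-1},c_l]$ and $1\le j,l\le k$, we have $\langle\Delta_j,c\rangle\ge-1$. If $l\ge j$, we have $\langle\Delta_j,c\rangle\ge\cos h-1\ge-h^2/2$. Define
$$t_j=k^{-3j},\qquad\nu_j=\frac{4k}{t_jt_{j-1}},\qquad\omega_j=\frac{t_j}{2k}(e_0+\dots+e_{j-1}).$$

Start at $v$. In stage $j=1,\dots,k$, repeat $\nu_j$ times the four moves
$$-\omega_j,\qquad t_je_j,\qquad\omega_j+\Delta_j/\nu_j,\qquad-t_je_j,$$
with colours $1,2,3,2$. Stage $j$ leads from $c_{j-1}$ to $c_j$. A point of stage $l$ has the form
$$y=c-\xi\omega_l+\xi't_le_l,\qquad c\in[c_{l-1},c_l],\quad\xi,\xi'\in[0,1],$$
where $\xi'=0$ on edges of colour 1 and $\xi'=1$ on edges of colour 3. Note that $0\le\langle\omega_j,\omega_l\rangle\le t_jt_l/(4k)$. The inner product of a move of stage $j$ with such a point of the same colour is bounded below as follows.

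- For colour 1, it is at least $0$.
- For colour 2, it is at least $-t_j^2$, since $|\langle e_j,y\rangle|\le t_j$.
- For colour 3 and $l<j$, it is at least $-1/\nu_j-t_jt_l/(4k)+t_jt_l/(2k)\ge0$.
- For colour 3 and $l\ge j$, it is at least $-t_j^2-h^2/(2\nu_j)$.

Accordingly, assign to moves of colours $1,2,3$ in stage $j$ the *defects* $0$, $t_j^2$ and $t_j^2+h^2/(2\nu_j)$. Since $\nu_jt_j^2=4/k^2$, all the defects add up to at most $\eta^2:=14/k$.

Now add $\eta e''$ to the first move, and add $\eta^{-1}e''$ times its defect to each later move. After the first edge, the $e''$-coordinate stays in $[\eta,2\eta]$. This cancels the defects for colours 2 and 3 and preserves the inequality for colour 1. The new path is ascending and ends at a point $v'\in V$ with $\|v'\|^2\le1+56/k$. Take $k$ large. ∎

**Theorem 4.6.** *Let $0<p<\infty$ and $s=(p+1)/(2p+1)$. Assume (S4) with $\beta_n\equiv\beta$ and $\inf n\alpha_n>0$, and let $\Lambda_n\alpha_n^s\to\infty$. Take $C=H=\ell^2$ and $\lambda=1$. Then there are eight $1$-inverse-strongly monotone operators with a common zero, and weights $b_n^j\in(0,1)$ of finite $p$-variation, such that $L_n\le\Lambda_n$ for large $n$ and, for every $y_1$, the sequence $\{y_n\}$ does not converge weakly.*

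*Proof.* Put $m=1/50$, $R^2=1+2m^2$ and $\kappa=4R^2/m^2$.

**Step 1.** *Closed paths.*

Write $H=V_*\oplus V_0\oplus V_1\oplus\cdots$, where $V_0=\mathbb Ru$ and the other summands are infinite-dimensional. Starting from $u$, Lemma 4.5 gives successive ascending paths $\Pi_i\subset V_{i-1}\oplus V_i$ that end in $V_i$, and on which $\|y\|^2\le1+m^2$. Use colours $1,2,3$ for odd $i$ and $4,5,6$ for even $i$.

For $k\ge2$, form a loop from $\Pi_1,\dots,\Pi_k$, an edge of colour 7 to the origin, and an edge of colour 4 back to $u$. Let $M_k$ be its number of edges. We regard edges and vertices of different loops as distinct.

Inequality (4.3) holds for any two *distinct* edges of the same colour. Indeed, either both come from the same $\Pi_i$, or both are copies of $[0,u]$, or they lie in orthogonal subspaces. In each loop, cyclically consecutive edges have different colours.

**Step 2.** *Lifting to a sphere.*

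Give every vertex and every edge of every loop its own member of an orthonormal sequence in $V_*$. Lift a vertex $z$ with vector $e$ to $z+(R^2-\|z\|^2)^{1/2}e$.

Consider an edge with vector $e$ and lifted endpoints $X,X'$. Put $\varrho=\|X'-X\|/2$ and $e'=(X'-X)/(2\varrho)$, and replace the edge by the semicircle
$$X(t)=\tfrac12(X+X')-\varrho\cos t\;e'+\varrho\sin t\;e,\qquad0\le t\le\pi .$$
The vectors $X+X'$, $e'$ and $e$ are orthogonal. So $\|X(t)\|=R$ and $\dot X(t)=UX(t)$, where
$$Ux=\langle x,e\rangle e'-\langle x,e'\rangle e$$
is skew-adjoint and has norm one. The projection of $X(t)$ onto $V_*^\perp$ moves forward along the original edge.

Distinct arcs of the same colour use disjoint sets of vectors from $V_*$. Hence, if $x$ lies on an arc with operator $U$ and $y$ lies on another arc of that colour, then
$$\langle Ux,y\rangle\ge0,\qquad\langle x,y\rangle\le R^2-m^2.\tag{4.4}$$

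**Step 3.** *The operators.*

Let $\varepsilon_k\in(0,1/\kappa]$, to be chosen in Step 4. For $j\le7$, put $B_j0=0$ and
$$B_jx=-\varepsilon_kUx+\kappa\varepsilon_k^2x$$
on each arc of colour $j$ in loop $k$.

The linear map $T$ given by this formula satisfies $\|Tx\|^2\le2\varepsilon_k^2\|x\|^2\le\langle Tx,x\rangle$. This proves $1$-inverse-strong monotonicity on each arc together with the origin. For $x,y$ on distinct arcs of colour $j$, in loops $k$ and $l$, (4.4) gives
$$\langle B_jx-B_jy,x-y\rangle\ge\kappa(\varepsilon_k^2+\varepsilon_l^2)(R^2-\langle x,y\rangle)\ge4R^2(\varepsilon_k^2+\varepsilon_l^2)\ge\|B_jx-B_jy\|^2 .$$
Extend $B_j$ to $H$ by Lemma 2.2(ii), and put $B_8=0$. The iteration is $y_{n+1}=\Phi_n(y_n)$, where
$$\Phi_n(y)=y+\beta\alpha_n(u-y)-\beta(1-\alpha_n)\sum_jb_n^jB_jy .$$
The mapping $\Phi_n$ is $(1-\beta\alpha_n)$-Lipschitz and $\Phi_n(0)=\beta\alpha_nu$. So $\limsup\|y_n\|\le1$.

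**Step 4.** *The weights.*

Choose $T_0$ with $4e^{-\beta(T_0-1)}\le m$. Since $\inf n\alpha_n>0$, there is an integer $D$ with $\alpha([n,Dn))\ge T_0+1$ for all $n$. Infinitely many $n$ satisfy $\alpha_{Dn}\ge\alpha_n/(2D)$, since otherwise $n\alpha_n$ would tend to zero along a geometric progression.

We select $n_2<n_3<\cdots$ among these integers. Given $n_k$, write $\bar\alpha=\alpha_{n_k}$ and define
$$P_k=\lceil2^k\bar\alpha^{-s}\rceil,\qquad\varepsilon_k=\frac{3\beta\bar\alpha P_k}{(\kappa+1)R\pi},\qquad\theta_k=\frac{\pi}{\beta\varepsilon_kP_k},\qquad\ell_k=\frac{6D}{m}M_kP_k .$$
Because $1/2<s<1$ and $\Lambda_n\alpha_n^s\to\infty$, we can take $n_k$ so large that
$$\kappa\varepsilon_k\le1,\quad\theta_k\le1,\quad\theta_kP_k\ge2,\quad\bar\alpha\ell_k\le\tfrac12,\quad\ell_k\ge\max\{2^{k+5},2\ell_{k-1}\},$$
where $\ell_1=0$, and that $\Lambda_n\ge2\ell_k$ for all $n\ge n_k$.

The *active interval* $J_k$ begins at $n_k+\ell_k$. It consists of the least number of *rounds* of length $\ell_k$ for which $\alpha(J_k)\ge T_0$. Then $\alpha([n_k,\max J_k])<T_0+1$, so $J_k\subset[n_k,Dn_k)$. Therefore $\bar\alpha/(2D)\le\alpha_n\le\bar\alpha$ on $J_k$, and every round $J$ satisfies
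$$3\bar\alpha M_kP_k\le m\,\alpha(J),\qquad\alpha(J)\le\tfrac12.\tag{4.5}$$
We take $n_{k+1}$ beyond $J_k$.

In each round, go through the arcs of loop $k$ in order and spend $P_k$ steps on each. During these steps give weight $\theta_k$ to the colour of the arc and weight $1-\theta_k$ to the index 8. For the rest of the round give weight 1 to the index 8. On $[n_k,n_{k+1})\setminus J_k$, give each of the seven colours weight $2^{-k-3}$ and the index 8 the remainder. Before $n_2$, use uniform weights.

To make all weights positive, replace $b_n$ on $J_k$ by $(1-\eta_k)b_n+\eta_k(\frac18,\dots,\frac18)$. Here $\eta_k\in(0,\frac12]$ is as small as required below.

*Waiting times.* Let $n_k\le n<n_{k+1}$. The interval $[n,n+2\ell_k)$ ends before $J_{k+1}$. It contains either a whole round, or $\ell_k$ steps at which all weights are at least $2^{-k-4}$. In both cases it is complete, so $L_n\le2\ell_k\le\Lambda_n$.

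*Variation.* Any two probability vectors satisfy $\|b-b'\|_\infty^p\le(1-b^8)^p+(1-b'^8)^p$. So the $p$-variation is at most twice the sum of $(1-b^8)^p$ over the intervals of constancy.

Outside the active intervals this sum converges geometrically. By (4.5), $J_k$ contains at most $(T_0+1)/(\bar\alpha P_k)$ traversals of arcs. Also, $\theta_k$ is a fixed multiple of $1/(\bar\alpha P_k^2)$. For $\eta_k=0$, the contribution of $J_k$ is therefore
$$O\big(\bar\alpha^{-p-1}P_k^{-2p-1}\big)=O(2^{-k}).$$
This remains true for small $\eta_k>0$, so the $p$-variation is finite.

**Step 5.** *The orbit follows the loops.*

On $J_k$, define reference points $\hat y_n$ as follows. In each round they start at the lift of $u$, advance along the successive arcs by the angle $h=\pi/P_k=\beta\theta_k\varepsilon_k$ per step, and then rest at the lift of $u$.

First let $\eta_k=0$. At a moving step, with $x=\hat y_n$,
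$$\Phi_n(x)=x+hUx-\kappa h\varepsilon_kx+\beta\alpha_n(u-x+\theta_kB_jx).$$
Taylor's formula and $h\le\varepsilon_k$ give
$$\|\Phi_n(\hat y_n)-\hat y_{n+1}\|\le(\kappa+1)Rh\varepsilon_k+3\beta\bar\alpha=6\beta\bar\alpha .$$
At a resting step this error is $\sqrt2\,m\beta\alpha_n$. By (4.5), the errors in a round $J$ add up to at most $(2+\sqrt2)m\beta\alpha(J)$. For small $\eta_k>0$, they add up to at most $4m\beta\alpha(J)$.

Let $d$ and $d'$ be the values of $\|y_n-\hat y_n\|$ before and after a round $J$, and put $t=\beta\alpha(J)\le\frac12$. Then
$$d'\le e^{-t}d+4mt\le e^{-t}d+8m(1-e^{-t}).$$
For large $k$, the distance at the start of $J_k$ is at most 4. It is therefore at most $8m+4e^{-\beta(T_0-1)}\le9m$ at the start of the last round, and at most $11m<1/4$ throughout that round.

During that round, $\hat y_n$ visits the lifts of $u$ and of $0$, where $\langle\hat y_n,u\rangle$ equals 1 and 0. Hence
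$$\liminf_n\langle y_n,u\rangle\le\tfrac14<\tfrac34\le\limsup_n\langle y_n,u\rangle,$$
and $\{y_n\}$ does not converge weakly. ∎

## 5. Conclusion

Bounded variation of the weights has opposite effects on the two sequences of (1.1). For combinations of monotone bifunctions it rules out a general convergence theorem, and for two Lipschitz equations in Euclidean space the correct condition is divergence of the quadratic variation. For combinations of inverse-strongly monotone operators with a common zero, it permits waiting times of order $\alpha_n^{-2/3}$, and this order is exact when $\inf n\alpha_n>0$.

For $N\ge3$, and in infinite dimension, we have not characterized all admissible sequences $\{a_n\}$. There our necessary and sufficient conditions meet for particular weights, such as those of Example 4.3. We have also not tried to reduce the number of operators in Theorem 4.6.
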